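# Last-move strategies for Banach-Mazur games and conjunctions of specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2013, Brihaye and Menet introduced last-move strategies for Banach-Mazur games on finite graphs. Such a strategy sees only the word that the opponent has just played. We ask what happens to these strategies when specifications are combined by conjunction. We prove that, on a finite graph, every large set is the intersection of two sets won by last-move strategies, and we obtain the analogous result for the $\alpha$-strategies of the probabilistic game. Then, we give two conditions under which finitely many last-move strategies can be merged into one. If the out-degrees are at most $d\ge2$, it suffices that answers to moves of length $n$ have length at most $\log_d n-3\log_d\log n+O(1)$. On the complete graph with $d$ vertices, this is optimal up to an additive $O(\log\log n)$. For prefix-independent conditions, it suffices that the shares of the play claimed by the strategies add up to less than $1$, and this constant is optimal. For Borel conditions in general, deciding whether a conjunction is again won by a last-move strategy is $\mathbf\Sigma^1_2$-complete.

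## 1 Introduction

The specification of a reactive system is usually a list of requirements, and one would like to check them separately. This remains possible when correctness is relaxed to *fair correctness* [15], which asks only that the good executions form a topologically large set, or a set of probability $1$. Both notions are preserved by intersection, and this closure property is central to the definition of fairness proposed in [16].

A set is large exactly when Pl. 0 wins the associated Banach-Mazur game [12], so a winning strategy is a certificate of fair correctness. Simple certificates are studied in [7, 8], and Brihaye and Menet [5] compare them on finite graphs (see also the journal version [4]). Most of them combine easily. Given two positional, bounded, move-counting or length-counting strategies, Pl. 0 plays one answer after the other, and each strategy regards the other's answer as part of a move of Pl. 1.

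The *last-move* strategies introduced in [5] are the exception. A typical one answers each move by its mirror image. Such a strategy must know everything played since its previous answer, so the argument above breaks down. Last-move strategies also look weak: as observed in [5], they cannot even make the play aperiodic, because Pl. 1 may repeat one move forever. This leads to a question that does not seem to have been considered: *which sets are conjunctions of conditions won by last-move strategies, and when is such a conjunction won by a single last-move strategy?*

**Our contributions.** All graphs in this paper are finite. We show that *every* large set is a conjunction of two conditions won by last-move strategies (Theorem 3.2). This is our main result. The same construction decomposes every set won by an $\alpha$-strategy, and in particular every countable intersection of open sets of probability $1$ (Theorem 4.1). We then show that the length of the answers governs whether merging is guaranteed. For arbitrary conditions the threshold is logarithmic (Section 5). In particular, bounded last-move strategies can always be merged, although the bound may have to grow exponentially. For prefix-independent conditions the threshold is linear, and we determine it exactly (Section 6). Finally, we give a criterion for countable intersections of open sets and prove that the general Borel problem is $\mathbf\Sigma^1_2$-complete (Section 7).

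## 2 Banach-Mazur games and last-move strategies

Let $G=(V,E)$ be a finite directed graph in which every vertex has a successor and is reachable from the initial vertex $v_0$. We write paths as words over $V$. The set $\mathrm{Paths}(G,v_0)$ of infinite paths from $v_0$ carries the topology generated by the cylinders $\mathrm{Cyl}(\sigma)$, where $\mathrm{Cyl}(\sigma)$ consists of the paths with prefix $\sigma$. A set is *large* if it contains a countable intersection of dense open sets. A *continuation* of a path ending in $v$ is a non-empty finite word $\tau$ such that $v\tau$ is a path.

In the Banach-Mazur game $(G,v_0,W)$, Pl. 1 chooses a finite path from $v_0$. The players then append continuations in turn, starting with Pl. 0. A *move* is the word added in one turn. Pl. 0 wins if the resulting infinite path lies in $W$.

**Theorem 2.1** ([12]). *Pl. 0 has a winning strategy for $(G,v_0,W)$ if and only if $W$ is large.*

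**Definition 2.2** ([5]). A *last-move strategy* $f$ assigns a continuation $f(\pi)$ to each non-empty finite path $\pi$. The words $\pi f(\pi)$ are the *blocks* of $f$, and $L_f$ is the set of blocks. The set of plays consistent with $f$ is
$$\mathrm{Out}(f)=L_f^\omega\cap \mathrm{Paths}(G,v_0).$$

We say that $f$ *wins* $W$ if $\mathrm{Out}(f)\subseteq W$, and we then call $W$ a *last-move set*. Thus last-move sets are described by $\omega$-powers, whose descriptive theory is studied in [10]. Last-move strategies differ from the tactics of topological games [2]. A tactic sees the last open set, which here means the whole prefix.

We also use the probabilistic game of [5]. A *reasonable* measure $P$ is the law of a Markov chain on $G$ in which every edge has positive probability. After each move of Pl. 1, an *$\alpha$-strategy* offers a finite set of continuations, and the chain must follow at least one of them with conditional probability at least $\alpha$. Pl. 1 selects one of them and then plays a new move.

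**Theorem 2.3** ([5, Theorem 5.5 and the proof of Theorem 5.4]). *Let $P$ be reasonable. If Pl. 0 has a winning $\alpha$-strategy for $W$ for some $\alpha>0$, then $W$ contains a countable intersection of open sets of probability $1$. Conversely, if $W$ contains such a set, then Pl. 0 has a winning $\alpha$-strategy for every $0<\alpha<1$.*

We call an $\alpha$-strategy $F$ *last-move* if the offered set $F(\pi)$ depends only on the last move $\pi$ of Pl. 1. Its blocks are the words $\pi\tau$ with $\tau\in F(\pi)$. We define $L_F$ and $\mathrm{Out}(F)$ as above, and use the same notation for any map assigning finite sets of continuations to moves.

## 3 Large sets as conjunctions

A last-move strategy does not know how long the play has lasted. When it answers $\pi$, it can nevertheless handle all pasts up to a length depending on $|\pi|$, by treating them one after the other as in [5, Proposition 3.2]. Pl. 1 escapes by postponing long moves until very late. We construct two strategies against which this cannot be done simultaneously: each block of one forces an overlapping block of the other that answers a move at least as long. The use of two interleaved scales recalls Bartoszyński's covering of a null set by two small sets [1].

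Call a bottom strongly connected component (BSCC) *trivial* if it is a single cycle. In each non-trivial BSCC, fix a vertex $p$ with two successors. Fix also two distinct continuations $\beta,\gamma$ of $p$ that end in $p$ and contain no other occurrence of $p$. The word
$$p\,\gamma\,\beta^M\gamma$$
is the *marker of size $M$* of this BSCC.

Let $O_2\supseteq O_3\supseteq\cdots$ be dense open sets. For $i\in\{0,1\}$ and a move $\pi$, the *rank* of $(i,\pi)$ is $2|\pi|+i$. We define finite sets $F_i(\pi)$ and integers $1=M_2<M_3<\cdots$ by induction on the rank.

Suppose that $M_2,\dots,M_r$ are known and that $(i,\pi)$ has rank $r$. A continuation $\tau$ of $\pi$ is *good* if both of the following hold:

- **(a)** $\mathrm{Cyl}(\sigma\pi\tau)\subseteq O_r$ for every word $\sigma$, possibly empty, such that $\sigma\pi$ is a path from $v_0$ and $|\sigma|\le M_2+\dots+M_r$;
- **(b)** $\tau$ ends in a trivial BSCC, or ends with a marker of size $M_r$.

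Good continuations exist. Indeed, there are finitely many words $\sigma$, and since $O_r$ is dense and open we can extend $\tau$ to satisfy (a) for each of them in turn. Condition (a) survives further extensions, so we can then arrange (b).

Let $F_i(\pi)$ be any finite non-empty set of good continuations, and give rank $r$ to the corresponding blocks $\pi\tau$. There are finitely many blocks of rank $r$, and we choose $M_{r+1}>M_r$ at least as large as all their lengths. Therefore
$$\text{every block of rank less than } r \text{ has length at most } M_r. \tag{3.1}$$

**Lemma 3.1.** *For every such choice of $F_0$ and $F_1$, we have $\mathrm{Out}(F_0)\cap\mathrm{Out}(F_1)\subseteq\bigcap_r O_r$.*

*Proof.* Let $\rho\in\mathrm{Out}(F_0)\cap\mathrm{Out}(F_1)$. If $\rho$ enters a trivial BSCC, then it is an isolated point and belongs to every dense set. We may thus assume that $\rho$ ends in a non-trivial BSCC, with data $p,\beta,\gamma$.

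Fix a factorisation of $\rho$ into moves and answers for $F_0$, and another one for $F_1$. Every block of either factorisation has a rank and ends with a marker of this BSCC.

Let $X$ be a block of rank $r$ in one factorisation, and consider the factor $\beta^{M_r}$ of its final marker. Let $Y$ be the block of the other factorisation that contains the first letter of this factor. We claim that $Y$ has rank greater than $r$.

The block $Y$ ends with $p\gamma$. If $Y$ ended within $\beta^{M_r}$, its last letter $p$ would close a copy of $\beta$. The word read since the previous occurrence of $p$ would then be both $\beta$ and $\gamma$, which is impossible. Hence $|Y|>M_r$, and $Y$ has rank at least $r$ by (3.1). The ranks in the two factorisations have different parities, which proves the claim.

Start from the first block $X_0$ of one factorisation and iterate the claim. We obtain blocks $X_0,X_1,\dots$ of ranks $r_0<r_1<\cdots$ such that $X_{j+1}$ overlaps $X_j$. Let $s_j$ be the number of letters of $\rho$ before $X_j$. Then $s_0=0$ and, by (3.1),
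$$s_{j+1}\le s_j+|X_j|\le s_j+M_{r_{j+1}}.$$
It follows that $s_j\le M_2+\dots+M_{r_j}$. Condition (a) for $X_j$ therefore applies to the actual past of $X_j$, and gives $\rho\in O_{r_j}$. As $r_j\to\infty$ and the sets $O_r$ decrease, $\rho$ belongs to all of them. ∎

**Theorem 3.2.** *Let $(G,v_0,W)$ be a Banach-Mazur game on a finite graph. The following are equivalent:*

1. *$W$ is large;*
2. *$W=W_0\cap W_1$ for two last-move sets $W_0$ and $W_1$.*

*If $W$ is Borel, then $W_0$ and $W_1$ can be chosen Borel.*

*Proof.* $2\Rightarrow1$. Both sets are large by Theorem 2.1.

$1\Rightarrow2$. Choose decreasing dense open sets with $\bigcap_rO_r\subseteq W$, and run the construction with singletons $F_i(\pi)=\{f_i(\pi)\}$. Then $f_i$ wins $W_i=W\cup\mathrm{Out}(f_i)$, and $W_0\cap W_1=W$ by Lemma 3.1.

If $W$ is Borel, then $\mathrm{Out}(f_0)\setminus W$ and $\mathrm{Out}(f_1)\setminus W$ are disjoint analytic sets. By Lusin's separation theorem [9, Theorem 14.7], some Borel set $B$ contains the first and misses the second. We then take $W_0=W\cup B$ and $W_1=W\cup B^c$. ∎

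In particular, a family of properties that contains the last-move sets and is closed under conjunction contains all large sets.

## 4 The probabilistic version

Last-move $\alpha$-strategies share the weakness of ordinary last-move strategies, since Pl. 1 can repeat the same move and the same selection. One conjunction again removes it.

**Theorem 4.1.** *Let $(G,v_0,W)$ be a Banach-Mazur game on a finite graph and $P$ a reasonable measure. The following are equivalent:*

1. *Pl. 0 has a winning $\alpha$-strategy for some $\alpha>0$;*
2. *for every $0<\alpha<1$, the set $W$ is the intersection of two sets won by last-move $\alpha$-strategies.*

*If $W$ is a countable intersection of open sets, both are equivalent to $P(W)=1$.*

*Proof.* $1\Rightarrow2$. By Theorem 2.3, there are decreasing open sets $O_r$ of probability $1$ with $\bigcap_rO_r\subseteq W$. They are dense, because every cylinder has positive probability.

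In the construction of Section 3, let $(i,\pi)$ have rank $r$, and run the chain from the last vertex of $\pi$. For each of the finitely many words $\sigma$ in (a), we have $P(O_r\mid\mathrm{Cyl}(\sigma\pi))=1$. Since $O_r$ is open, almost surely all sufficiently long prefixes of the random continuation satisfy (a). Almost surely, the chain also enters a BSCC and, if that BSCC is non-trivial, produces its marker of size $M_r$ infinitely often.

The chain thus follows a good continuation with probability $1$. We can therefore choose the finite set $F_i(\pi)$ with probability at least $\alpha$. Then $F_0$ and $F_1$ are last-move $\alpha$-strategies, and by Lemma 3.1 the two sets $W\cup\mathrm{Out}(F_i)$ have intersection $W$.

$2\Rightarrow1$. By Theorem 2.3, it suffices to show that $\mathrm{Out}(F)$ contains a countable intersection of open sets of probability $1$ whenever $F$ is a last-move $\alpha$-strategy.

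Choose $n_1<n_2<\cdots$ such that every block answering a move of length $n_j$ has length at most $n_{j+1}$. Given the prefix $\pi$ of length $n_j$ of a random path, a word of $F(\pi)$ follows with probability at least $\alpha$, and this is decided by the first $n_{j+1}$ letters. Hence a random path from any vertex almost surely has a prefix in $L_F$.

Now cut a path by repeatedly removing its shortest prefix in $L_F$. The paths on which the first $m$ cuts succeed form an open set, which has probability $1$ by the strong Markov property. The intersection of these sets is contained in $\mathrm{Out}(F)$.

The last assertion follows from Theorem 2.3. ∎

## 5 Merging strategies with short answers

The strategies of Section 3 give very long answers. We now show that sufficiently short answers can always be merged. We write $L_i$ for $L_{f_i}$.

**Theorem 5.1.** *Let $G$ be a finite graph with out-degrees at most $d\ge2$. Let $g:\mathbb N\to\mathbb N$ be non-decreasing with $d^{g(n)}=o(n/\log^2n)$. If $f_1,\dots,f_k$ are last-move strategies with $|f_i(\pi)|\le g(|\pi|)$ for all $i$ and $\pi$, then some last-move strategy $h$ satisfies*
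$$\mathrm{Out}(h)\subseteq\mathrm{Out}(f_1)\cap\dots\cap\mathrm{Out}(f_k).$$
*If all answers of the $f_i$ have length at most $b$, then $h$ can be chosen with answers of length $O(b^3d^{2b})$, for fixed $G$, $d$ and $k$.*

*Proof.* A *token* is a pair $(i,q)$, where $1\le i\le k$ and $q$ is a finite path, possibly empty. It represents the hypothesis that $q$ has been played since the last answer of $f_i$. A word $w$ *leads* $(i,q)$ to $(i,q')$ if $qw\in L_i^*q'$.

Let $Q$ be the set of tokens with $|q|\le D$, where $D$ is fixed below. It suffices to define $h$ so that
$$\pi h(\pi)\text{ leads each }(i,q)\in Q\text{ for which }q\pi\text{ is a path to a token of }Q. \tag{5.1}$$
Indeed, follow the token $(i,\varepsilon)$ along a play consistent with $h$. We obtain partial factorisations into blocks of $f_i$ which extend one another and leave at most $D$ letters uncovered after each round. The play therefore lies in $L_i^\omega$.

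For $n,s\ge1$, put $\ell(n,s)=2g(2n)\,d^{g(2n)}(1+\ln s)$.

*Claim.* Let $v$ be a vertex, and consider at most $s$ tokens whose words have length at most $n$ and are empty or end in $v$. If $\ell(n,s)\le n$, there is a word $w$ such that $vw$ is a path, $|w|\le\ell(n,s)$, and $w$ leads each of these tokens to a token whose word is a suffix of $w$.

We build $w$ greedily from the empty word. Tokens with an empty word need nothing, and the others are initially *waiting*. A waiting token $(i,q)$ requests the continuation $f_i(qw)$. As long as $|w|\le n$, there are at most $K=2d^{g(2n)}$ different requests. We append the most frequent one to $w$. The tokens that requested it complete a block and stop waiting.

After $j$ steps, at most $se^{-j/K}$ tokens are waiting. There are thus at most $K(1+\ln s)$ steps, and $|w|$ never exceeds $\ell(n,s)\le n$. This proves the claim.

Our assumption gives $g(2n)=O(\log n)$ and hence $\ell(n,k(n+1))=o(n)$. Fix $D\ge1$ such that $\ell(n,k(n+1))\le n/2$ for all $n\ge D$.

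Given $\pi$, choose a successor $x$ of its last vertex. Consider the tokens $(i,q\pi x)$, where $(i,q)\in Q$ and $q\pi$ is a path. Apply the claim to them, with $n\ge D+|\pi|+1$ so large that $\ell(n,|Q|)\le n$. We obtain a word $w_1$, after which there are at most $k(|w_1|+1)$ tokens, all with words of length at most $|w_1|$.

As long as $|w_j|>D$, apply the claim again with $n=|w_j|$. This gives a word $w_{j+1}$ with $|w_{j+1}|\le|w_j|/2$. The process stops with all tokens in $Q$, so $h(\pi)=xw_1w_2\cdots$ satisfies (5.1). Moreover, $|h(\pi)|\le1+2|w_1|$.

If $g$ is constantly $b$, we can take $D=O(b^2d^b)$. Then $\ln|Q|=O(D)$ and
$$|w_1|\le2bd^b(1+\ln|Q|)=O(b^3d^{2b}).\qquad∎$$

Both lower bounds rest on a simple property of *suffix codes*, that is, sets of non-empty words none of which is a proper suffix of another.

**Lemma 5.2.** *If $L$ is a suffix code and $w^\omega\in L^\omega$, then some positive power of $w$ lies in $L^+$.*

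*Proof.* Let $0=t_0<t_1<\cdots$ be the cut points of a factorisation. Choose $j<j'$ with $t_j\equiv t_{j'}\pmod{|w|}$ and $j$ minimal. The prefix of $w^\omega$ of length $t_j$ is a suffix of the prefix of length $t_{j'}$. If $j>0$, one of the factors ending at $t_j$ and $t_{j'}$ is therefore a suffix of the other, so they are equal. Then $t_{j-1}\equiv t_{j'-1}$, contrary to minimality. Thus $j=0$ and $|w|$ divides $t_{j'}$. ∎

**Example 5.3 (Logarithmic answers that cannot be merged).** Take the complete graph on $\{0,\dots,d-1\}$, with loops, and $v_0=0$. By Kraft's theorem [3], a suffix code with prescribed lengths $m_n$ exists whenever $\sum_nd^{-m_n}\le1$. Hence there is a suffix code of distinct words $c_1,c_2,\dots$ with
$$|c_n|=\log_dn+2\log_d\log(n+1)+O(1).$$
For $i\in\{0,1\}$, let $f_i(\pi)=c_{|\pi|}\,i$. The end of a block determines its length, so $L_i$ is a suffix code.

Suppose that a last-move strategy $h$ wins $\mathrm{Out}(f_0)\cap\mathrm{Out}(f_1)$, and let Pl. 1 always play $0$. The play is $w^\omega$ with $w=0h(0)$. By Lemma 5.2, the word $w$ ends both with $0$ and with $1$, a contradiction.

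On this graph the threshold is therefore $\log_dn$, up to an additive $O(\log\log n)$. We do not determine the second-order term.

**Example 5.4 (Bounded strategies whose merge needs an exponential bound).** Take the complete graph on $\{0,1\}$, with $v_0=0$, and let $b\ge3$. We define $f_0$ and $f_1$ with answers of length at most $b$:

- if $|\pi|\le2^{b-1}$, then $f_i(\pi)$ is the number $|\pi|-1$ written with $b-1$ binary digits, followed by $i$;
- otherwise, $f_i(\pi)$ is the letter that breaks the least period of $\pi$.

Let $|w|\le2^{b-2}$, and let $\pi$ be a factor of $w^\omega$ longer than $2^{b-1}$. By the theorem of Fine and Wilf [6], a word with periods $m,m'$ and length at least $m+m'$ has period $\gcd(m,m')$. The least period of $\pi$ thus divides $|w|$, and the next letter of $w^\omega$ does not break it.

A factorisation of $w^\omega$ into blocks of $f_i$ can therefore use only moves of length at most $2^{b-1}$. These blocks form a suffix code, so $w$ ends with $i$ by Lemma 5.2. Hence $w^\omega\notin\mathrm{Out}(f_0)\cap\mathrm{Out}(f_1)$. Every last-move strategy $h$ winning this intersection must consequently satisfy $|h(0)|\ge2^{b-2}$.

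## 6 Merging strategies for prefix-independent conditions

A set $W$ is *prefix-independent* if two paths from $v_0$ with a common suffix are either both in $W$ or both outside $W$. The obstruction of Example 5.3 depends on the beginning of the play. For prefix-independent sets, much longer answers can be merged.

**Definition 6.1.** The *load* of a last-move strategy $f$ is
$$\limsup_{|\pi|\to\infty}\frac{|f(\pi)|}{|\pi|+|f(\pi)|}.$$

Bounded strategies have load $0$, and the mirror strategy has load $1/2$. The next result resembles the utilisation bound of Liu and Layland for scheduling [11]. Its proof reduces the merge to a finite memory and then removes that memory, in the spirit of [7].

**Theorem 6.2.** *On a finite graph, let $W_1,\dots,W_k$ be prefix-independent sets won by last-move strategies of loads $\lambda_1,\dots,\lambda_k$. If $\sum_i\lambda_i<1$, then $\bigcap_iW_i$ is won by a last-move strategy of load at most $\sum_i\lambda_i$.*

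*Proof.* Let $f_1,\dots,f_k$ be these strategies. Choose $u_i>\lambda_i$ with $u=\sum_iu_i<1$. There is $c>0$ such that, for all $i$ and $\pi$,
$$(1-u_i)\,|f_i(\pi)|\le u_i|\pi|+c. \tag{6.1}$$

A *configuration* is a tuple $s=(v,q_1,\dots,q_k)$ for which some path from $v_0$ to $v$, called a *witness*, lies in $L_i^*q_i$ for every $i$. A word $w$ *leads* $s$ to $(v',q'_1,\dots,q'_k)$ if $vw$ is a path ending in $v'$ and $q_iw\in L_i^*q'_i$ for every $i$. The new tuple is again a configuration. The *weight* of $s$ is $\Phi=\sum_iu_i|q_i|$.

We first show how to reduce the weight. Suppose that $\Phi>0$, and choose $i$ with $u_i|q_i|\ge\Phi/k$. Append the answer $f_i(q_i)$, of length $a$. This empties $q_i$ and lengthens every other $q_j$ by $a$. Since $u-u_i\le u(1-u_i)$, inequality (6.1) shows that the new weight satisfies
$$\Phi'=\Phi-u_i|q_i|+(u-u_i)a\ \le\ \Phi-(1-u)u_i|q_i|+c\ \le\ (1-2\delta)\Phi+c,$$
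where $\delta=(1-u)/(2k)$.

Call a configuration *light* if $\Phi<c/\delta$. There are finitely many light configurations, and for all others $\Phi'\le(1-\delta)\Phi$. Hence $O(\log(2+\Phi))$ answers lead any configuration to a light one.

For each BSCC $C$, the light configurations with vertex in $C$ form a finite non-empty set, preordered by reachability. Choose $s_C$ in a terminal class, with vertex $v_C$ and witness $\sigma_C$. There is a constant $K$ such that every light configuration reachable from $s_C$ is led back to $s_C$ by a word of length at most $K$.

We now define $h(\pi)$.

- Suppose that $v_C\pi$ is a path for some $C$, which is then unique. Start from $s_C$ and append $\pi$ and one further letter to every $q_i$. Reach a light configuration as above, and then return to $s_C$. Let $h(\pi)$ be everything appended after $\pi$.
- Otherwise, let $h(\pi)$ be a shortest continuation ending in one of the vertices $v_C$.

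In a play consistent with $h$, the first block ends in some $v_C$, and every later block leads $s_C$ to itself. If $y$ is the part of the play after the first block, then $\sigma_Cy\in\mathrm{Out}(f_i)\subseteq W_i$ for every $i$. By prefix-independence, the play lies in $\bigcap_iW_i$.

It remains to bound the load. In the second case, $|h(\pi)|\le|V|$. In the first case, $h(\pi)$ consists of $O(\log(2+|\pi|))$ answers and at most $K+1$ other letters. The blocks completed by the answers of $f_i$ are disjoint factors of $q_i\pi h(\pi)$, where $q_i$ comes from $s_C$. For any fixed $\eta>0$, each of these answers has length at most $\lambda_i+\eta$ times the length of its block, plus a constant. Therefore
$$|h(\pi)|\le\sum_i(\lambda_i+\eta)\,|\pi h(\pi)|+O(\log(2+|\pi|)).$$
We divide by $|\pi h(\pi)|$, let $|\pi|\to\infty$, and then let $\eta\to0$. ∎

**Example 6.3 (Optimality of the threshold and of the resulting load).** Let $\lambda_1,\dots,\lambda_k\in(0,1)$, and take the complete graph on $\{0,\dots,k\}$ with $v_0=0$. Let $W_i$ be the set of paths in which the letter $i$ has upper frequency at least $\lambda_i$. This set is prefix-independent. It is won by answering $\pi$ with $\lceil\lambda_i|\pi|/(1-\lambda_i)\rceil$ copies of $i$, a strategy of load $\lambda_i$.

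Suppose that a last-move strategy $h$ wins $\bigcap_iW_i$. If Pl. 1 always plays $0^n$, the play is periodic, so all frequencies exist and
$$\sum_i\lambda_i\le\frac{|h(0^n)|}{n+|h(0^n)|}<1.$$
Thus no such $h$ exists when $\sum_i\lambda_i\ge1$. When $\sum_i\lambda_i<1$, the load given by Theorem 6.2 cannot be improved.

## 7 More on last-move sets

Beyond these thresholds, Theorem 3.2 shows that deciding whether a conjunction is a last-move set is as hard as deciding it for an arbitrary large set. For countable intersections of open sets, only bounded opponents matter.

**Proposition 7.1.** *On a finite graph, let $W$ be a countable intersection of open sets. Then $W$ is a last-move set if and only if some last-move strategy wins every play in which the moves of Pl. 1 have bounded length.*

*Proof.* Only sufficiency needs a proof. Let $f$ be such a strategy, and write $W=\bigcap_nO_n$ with the $O_n$ open and decreasing. Let $B_n=\{\pi f(\pi):|\pi|\le n\}$. This set is finite, and every path from $v_0$ in $B_n^\omega$ lies in $O_n$. By König's lemma, there is $m_n$ such that $\mathrm{Cyl}(\sigma)\subseteq O_n$ whenever $\sigma$ is a path from $v_0$ and a product of at least $m_n$ words of $B_n$.

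Let $h(\pi)$ be $f(\pi)$ followed by $m_{|\pi|}$ words of $B_1$ that continue the path. Consider a play consistent with $h$. If the moves of Pl. 1 are bounded, the play lies in some $B_n^\omega$, hence in $W$. Otherwise, for infinitely many $n$, Pl. 1 plays a move of length $n$ that is longer than all his earlier moves. After the answer to this move, the play is a product of at least $m_n$ words of $B_n$. The play thus lies in infinitely many $O_n$, hence in $W$. ∎

For Borel sets, the problem is as complex as its definition allows. A *Borel family* is the family of sections of a Borel set, with parameter in a Polish space. In such a family, the parameters of the large sets form a Borel set, and so do those of the sets of probability $1$ [9, Theorems 16.1 and 17.25]. The parameters of the last-move sets form a $\mathbf\Sigma^1_2$ set, since the definition says that *some* strategy wins against *every* sequence of moves.

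Completeness results at this level are known in infinite-dimensional Ramsey theory [13] and for Borel colourings [14]. We borrow from that area the device of bounding a witness by a growth rate.

**Theorem 7.2.** *On the complete graph on $\{0,1,2\}$, there are Borel families $(U_T)$ and $(U'_T)$ of last-move sets such that*
$$\{T:U_T\cap U'_T\text{ is a last-move set}\}$$
*is $\mathbf\Sigma^1_2$-complete. The strategies winning $U_T$ and $U'_T$ do not depend on $T$.*

*Proof.* Let $v_0=0$. The parameter $T$ ranges over the trees on $\{0,1\}\times\mathbb N$. We write $[T]$ for the set of branches $(y,z)$, and $p[T]$ for its projection on $y$. The set of trees with $p[T]\neq\{0,1\}^\omega$ is $\mathbf\Sigma^1_2$-complete. Indeed, every $\mathbf\Sigma^1_2$ subset of Baire space has the form $\{a:\exists y\in\{0,1\}^\omega\ (a,y)\notin A\}$ with $A$ analytic, and the sections of $A$ are projections of trees depending continuously on $a$.

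A *run* of a path $\rho$ is a maximal interval of positions carrying $0$ that is finite. A run $R$ is *exposed* if every later run $R'$ satisfies $|R'|\le\min R'-\min R$. To obtain the *label* of $R$, skip the letter that follows $R$ and read the next $|R|$ letters, writing $1$ for the letter $2$ and $0$ for the others.

Let $X$ be the Borel set of paths with arbitrarily long exposed runs. It is meagre, because the paths in which a given interval is an exposed run form a nowhere dense set. For $\rho\in X$, we define two Borel invariants:

- $y(\rho)$ is the lexicographically greatest infinite binary word each of whose prefixes begins the labels of arbitrarily long exposed runs (it exists by compactness);
- $t_j(\rho)$ is the first position at which a run of length at least $j$ starts.

Let $W_T$ be the complement of
$$Z_T=\{\rho\in X:\ \exists m\ \exists z\ \ (y(\rho),z)\in[T]\text{ and }z(j)\le t_j(\rho)+m\text{ for all }j\}.$$
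For fixed $m$, König's lemma reduces the existence of $z$ to the existence of suitable finite sequences of every length. Hence $(W_T)$ is a Borel family.

By Theorem 3.2, $X^c=U\cap U'$ for two Borel last-move sets. Put $U_T=U\cup W_T$ and $U'_T=U'\cup W_T$. Since $X^c\subseteq W_T$, we have $U_T\cap U'_T=W_T$. It remains to show that $W_T$ is a last-move set if and only if $p[T]\ne\{0,1\}^\omega$.

Suppose first that $y\notin p[T]$. With $m=|\pi|+2$, let $f(\pi)$ be $1\,0^m\,1$ followed by the $m$ letters $1+y(0),\dots,1+y(m-1)$. Consider a play $\rho$ consistent with $f$. A run inside a move $\pi$ of Pl. 1 is not exposed, because a run of length $|\pi|+2$ starts at most $|\pi|+1$ positions after its start. Every other run has a prefix of $y$ as its label. So either $\rho\notin X$ or $y(\rho)=y$, and in both cases $\rho\in W_T$.

Suppose now that $p[T]=\{0,1\}^\omega$, and let $h$ be any last-move strategy. Put
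$$w=01\,h(01),\qquad x_n=0^n1\,h(0^n1),\qquad \ell_n=|x_n|+2|w|\quad(n\ge1),$$
and $\ell_0=0$. For any exponents $e_n\ge\ell_{n-1}+\ell_n+2$, the path
$$\rho=w^{e_1}x_1w^{e_2}x_2\cdots$$
is consistent with $h$. Call a run an *$n$-run* if it meets the displayed factor $x_n$. As $w$ contains the letter $1$, every $n$-run lies in the surrounding factor $wx_nw$ and has length at most $\ell_n$. All runs that meet no $x_n$ are shorter than $|w|$.

The lower bounds on the exponents have two consequences. First, the label of an $n$-run is read within $x_nw^{e_{n+1}}$, so it does not depend on the exponents. Second, for $n'>n$, an $n'$-run starts at least $\ell_{n'}$ positions after any $n$-run. Thus, for an $n$-run of length at least $|w|$, being exposed depends only on the other $n$-runs.

In particular, for $n\ge|w|$, a longest $n$-run is exposed and has length at least $n$. We conclude that $\rho\in X$ and that $y=y(\rho)$ does not depend on the exponents.

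Choose $z$ with $(y,z)\in[T]$, and then choose the exponents so that also $e_n>z(j)$ for all $j\le\ell_n$. For $j\ge|w|$, the first run of length at least $j$ is an $n$-run with $\ell_n\ge j$. Hence $t_j(\rho)\ge e_n-1\ge z(j)$. The finitely many smaller $j$ are absorbed by $m$, so $\rho\in Z_T$. Therefore $h$ does not win $W_T$. ∎

Table 1 collects the results on conjunctions.

| Conditions | Answers to moves of length $n$ | Conjunction |
|---|---|---|
| arbitrary | length at most $b$ | bounded last-move strategy, with bound $2^{\Theta(b)}$ in the worst case on two letters |
| arbitrary | length at most $\log_dn-3\log_d\log n+O(1)$ | last-move set |
| arbitrary | length $\log_dn+2\log_d\log n+O(1)$ | need not be a last-move set |
| prefix-independent | total load less than $1$ | last-move set, with load at most the total |
| prefix-independent | total load at least $1$ | need not be a last-move set |
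| arbitrary | unrestricted | any large set, already with two conditions |

*Table 1: Conjunctions of a fixed number of last-move sets on finite graphs of out-degree at most $d$.*
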